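# Posterior Sampling against an Unobserved Opponent: Function Approximation and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu et al. (2023) proved $\sqrt T$ regret bounds for posterior sampling in zero-sum Markov games with general function approximation, assuming that the learner sees the opponent's actions. We remove this assumption. Our main theorem allows any feedback about those actions and holds with high probability. When the actions are observed, it recovers their adversarial guarantee. When they are hidden, it gives $\sqrt T$ regret for low-rank games and decodable partially observable games, with no explicit dependence on the number of observations or of opponent actions. Linear mixture and weakly revealing games, in contrast, become exponentially hard. We also determine the minimax regret of tabular games with hidden actions. With $S$ states in total, $A$ learner actions and horizon $H$, it is $\widetilde\Theta(HS\sqrt{AT})$ for large $T$ and $\log S\lesssim H\lesssim S$. The best earlier bounds were $\widetilde O(H^{3/2}S\sqrt{AT})$ and $\Omega(H\sqrt{SAT})$.

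## 1 Introduction

A learner who repeatedly plays an unknown zero-sum Markov game (MG) would like to earn the value of the game, whatever her opponent does. Qiu et al. (2023) showed that posterior sampling achieves this for a large family of model classes. Their regret bound is $O(\sqrt{d_{\rm GEC}HT\omega})$, where $d_{\rm GEC}$ is a generalized eluder coefficient (GEC) and $\omega$ measures the prior mass near the true model.

Their likelihood is evaluated at the opponent's actions. Hiding those actions changes the problem, because the opponent can then play generously in order to make a wrong model look right. In tabular games a $\sqrt T$ rate was obtained only recently (Liu et al., 2026b), with a gap of $\sqrt{HS}$ to the known lower bound. We know of no result with function approximation. This paper asks:

> *Which guarantees for competitive RL survive when the opponent's actions are hidden, and what does hiding them cost?*

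There are two obstacles. A model alone no longer assigns a likelihood to the data. Also, a learner who follows one sampled model for a whole episode reveals that sample through her actions, and the opponent can react to it.

**Contributions.**

1. We give a posterior sampling algorithm for arbitrary feedback (Theorem 1). Its complexity measure is bounded by the GEC when actions are observed, and by state coverability under any feedback.
2. We obtain a self-play bound (Theorem 2). Under coverability it scales with the sum $A+B$ of the action counts.
3. We improve both the upper and the lower bound for tabular games, so that they match up to logarithms (Theorems 3 and 4).
4. We show that two classes covered by Qiu et al. become exponentially hard when actions are hidden (Proposition 3).

The table omits logarithmic factors other than $\log|\mathcal F|$. Here $\mathcal F$ is the model class, $k$ is the rank or the number of latent states, and $\mathcal O$ is the observation space of a partially observable MG (POMG).

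| Class | Earlier bound | This paper, hidden actions |
|---|---|---|
| Decodable POMG | $H^2\sqrt{\lvert\mathcal O\rvert^3A^2B^2T\log\lvert\mathcal F\rvert}$, observed actions (Qiu et al.) | $H^2\sqrt{kAT\log\lvert\mathcal F\rvert}$ |
| Low-rank MG | $H^2\sqrt{kT\log\lvert\mathcal F\rvert}$, observed actions and known features (Qiu et al.) | $H^2\sqrt{kAT\log\lvert\mathcal F\rvert}$, unknown features |
| Tabular, upper bound | $H^{3/2}S\sqrt{AT}$ (Liu et al., 2026b) | $HS\sqrt{AT}$ |
| Tabular, lower bound | $H\sqrt{SAT}$ (Domingues et al., 2021) | $HS\sqrt{AT}$ for large $T$ |

The results are statistical. Like the algorithm of Liu et al. (2026b), ours are not computationally efficient. State and action spaces are finite but may be arbitrarily large.

**Related Works.** Posterior sampling for MGs with observed actions was studied by Xiong et al. (2022) and Qiu et al. (2023). Our optimistic posterior and the idea of decoupling come from Zhang (2022), and the prior-mass term from Agarwal and Zhang (2022). Measuring error against a reference model follows Foster et al. (2021). Coverability is due to Xie et al. (2023).

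For hidden actions, Tian et al. (2021) proved a tabular $T^{2/3}$ bound. Liu et al. (2026a) introduced the stronger *empirical* Nash-value regret. Liu et al. (2026b) bounded it by $\widetilde O(H^{3/2}S\sqrt{AT})$, using candidate value tables and state-dependent mixing weights chosen against the worst transition kernel.

The closest techniques are those of Appel and Kosoy (2025), who build on defensive forecasting (Vovk et al., 2005). We borrow three of their devices: bets based on Hellinger projections, a bet against over-predicted returns, and Markov forecasts tied to the policy being played. Sun and Wang (2026) added the use of one value vector per layer and reached $\widetilde O(HS\sqrt{AT})$ in our notation. The tabular regret theorems of these two papers use a weaker benchmark, namely the value of the game in which the opponent sees the learner's action before moving. Theorem 3 competes with the simultaneous-move value, which may require a randomized policy. Its exploration rule is the log-barrier on occupancy measures (Lee et al., 2020).

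**Notations.** We write $D^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$ for the squared Hellinger distance. It is jointly convex, $D$ is a metric, $\mathrm{TV}\le\sqrt2D$, and $2D^2\le\mathrm{KL}$. We use $x\wedge y=\min\{x,y\}$ and $[x]_+=\max\{x,0\}$.

## 2 Problem Setup

**Markov Game with General Feedback.** The state space $\mathcal S$ has disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state $\bot$. We set $S=\sum_h|\mathcal S_h|$. The action sets $\mathcal A$ and $\mathcal B$ have sizes $A$ and $B$.

At $s\in\mathcal S_h$ the players simultaneously choose $a$ and $b$. An *outcome* $z\sim P(\cdot|s,a,b)$ is then drawn from a finite set $\mathcal Z_h$. Through known maps, it determines a reward $r(z)\in[0,R/H]$ and a next state $z^+$. Every state of the next layer equals $z^+$ for some $z$. The return is $G=\sum_hr(z_h)\in[0,R]$, and the usual normalization is $R=H$.

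The learner maximizes the return and sees only $(s_h,a_h,z_h)_{h\le H}$. The outcome may contain $b$, part of $b$, or only the reward and the next state.

**Online Interaction and Regret.** In episode $t$ the learner announces a Markov policy $\pi^t$. The opponent, who knows the game and the past, then picks a possibly history-dependent policy $\nu^t$. Let $V^{\pi,\nu}$ be the expected return, and put $V^{\pi,*}=\min_\nu V^{\pi,\nu}$, $V^{*,\nu}=\max_\pi V^{\pi,\nu}$ and $V^*=\max_\pi V^{\pi,*}$. The adversarial and self-play regrets are
$$\mathrm{Reg}^{\rm adv}(T)=\sum_{t=1}^T\big(V^*-V^{\pi^t,\nu^t}\big),\qquad \mathrm{Reg}^{\rm sp}(T)=\sum_{t=1}^T\big(V^{*,\nu^t}-V^{\pi^t,*}\big).$$
In self-play the algorithm outputs both sequences of policies.

**Function Approximation.** We are given a Borel class $\mathcal F$ of kernels $P_f$ that contains the true model $f^*$, and a prior $p^0$ on it. Model $f$ has value $V_f^*$ and a Markov maximin policy $\pi_f$, chosen measurably. For Markov $\nu$, put $P_f^\nu(z|s,a)=\sum_b\nu(b|s)P_f(z|s,a,b)$.

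**Forecasts.** A *forecast* is any single-agent kernel $M(z|s,a)$. Let $\mathcal M_+$ be the set of strictly positive forecasts. We write $V_M^\pi$ and $\mu_M^\pi(s,a)$ for the value and occupancy measure of $\pi$ in $M$. For any occupancy measure, $\mu(s)=\sum_a\mu(s,a)$.

**One-Step Form.** A fully or partially observable game of horizon $R$ also fits this setup with $H=1$. The actions are the deterministic policies of the two players, and the outcome is the learner's view of the whole episode. The announced $\pi^t$ is then a mixture of policies. We use this form to compare with Qiu et al.

## 3 Model-Based Posterior Sampling for the Adversarial Setting

The algorithm keeps a distribution $p$ on $\mathcal F$ for acting, and one distribution $q_h$ per layer for forecasting.

**Posterior Sampling at Every State.** Given $p$ and $M\in\mathcal M_+$, let
$$\mu=\mathbb E_{f\sim p}\,\mu_M^{\pi_f},\qquad \pi_M(a|s)=\mu(s,a)/\mu(s).\tag{1}$$
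Thus at state $s$ the learner draws a fresh model with weight $p(df)\mu_M^{\pi_f}(s)$ and follows it for one step. Induction over layers gives $\mu_M^{\pi_M}=\mu$, and hence $V_M^{\pi_M}=\mathbb E_{f\sim p}V_M^{\pi_f}$.

**Imputed Likelihood.** Each model is paired with the Markov opponent that best explains the forecast:
$$\ell_h(f)=\min_\nu\sum_{s\in\mathcal S_h,\,a}\mu(s,a)\,D^2\big(M(\cdot|s,a),P_f^\nu(\cdot|s,a)\big),\qquad L(f)=\sum_{h=1}^H\ell_h(f).\tag{2}$$
Let $\nu_f$ attain these minima, and let $K_f=P_f^{\nu_f}$. The likelihood factor is
$$W_h(f;s,a,z)=\frac{1+\sqrt{K_f(z|s,a)/M(z|s,a)}}{2-\ell_h(f)},\qquad \overline W_h=\mathbb E_{f\sim q_h}W_h(f;\cdot).\tag{3}$$
For actions with $\pi_M(a|s)=0$ we set $W_h=1$.

**Safe Forecasts.** For $0<\lambda\le1/(2R)$, put $\overline W_0=1+\lambda(V_M^{\pi_M}-G)$. Call $M\in\mathcal M_+$ *$\lambda$-safe* if
$$\mathbb E\Big[\overline W_0+\sum_{h=1}^H\overline W_h(s_h,a_h,z_h)\Big]\le H+1+\frac1T\tag{4}$$
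whenever actions are drawn from $\pi_M$, no matter how outcomes are generated. Lemmas 1 and 3 show that such an $M$ exists.

> **Algorithm 1.** Set $p^1=q_h^1=p^0$. For $t=1,\dots,T$:
> 1. Using $p^t$ and $(q_h^t)_h$ in (1)–(3), find an $\eta$-safe forecast $M^t$.
> 2. Play $\pi^t=\pi_{M^t}$. Let $W_h^t(f)$ be the factor (3) at the observed $(s_h^t,a_h^t,z_h^t)$.
> 3. Set $q_h^{t+1}(df)\propto q_h^t(df)\,W_h^t(f)$ for every $h$.
> 4. Set $p^{t+1}(df)\propto p^t(df)\exp\{\eta V_f^*-\tfrac14(L^t(f)\wedge1)\}$.

### 3.1 Regret Analysis for the Adversarial Setting

**Definition 1 (Decoupling).** The problem is *$(d,\zeta)$-decoupled* if, for every distribution $p$ on $\mathcal F$ and every $M\in\mathcal M_+$,
$$\mathbb E_{f\sim p}\big[V_f^*-V_M^{\pi_f}\big]\le\sqrt{d\,\big(\mathbb E_{f\sim p}[L(f)\wedge1]+L(f^*)\big)}+\zeta.$$

**Definition 2 (Prior mass).** Let $\mathcal F_h(\varepsilon)$ be the set of $f$ with $\sqrt2D(P_f(\cdot|s,a,b),P_{f^*}(\cdot|s,a,b))\le\varepsilon$ for all $s\in\mathcal S_h$ and all $a,b$. Let $\mathcal F_0(\varepsilon)=\bigcap_{h=1}^H\mathcal F_h(\varepsilon)$. Define
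$$\omega_0=\inf_{\varepsilon>0}\{HT\varepsilon-\log p^0(\mathcal F_0(\varepsilon))\},\qquad \omega_h=\inf_{\varepsilon>0}\{3T\varepsilon-\log p^0(\mathcal F_h(\varepsilon))\}\quad(h\ge1),$$
and $\bar\omega=\sum_{h=0}^H\omega_h$.

For a uniform prior on a finite class, $\bar\omega\le(H+1)\log|\mathcal F|$. If the class is a product over layers, then $\bar\omega\le2\log|\mathcal F|$.

**Theorem 1.** *Suppose the problem is $(d,\zeta)$-decoupled, and let $\Lambda\ge\bar\omega+(H+3)\log(25/\delta)$. Run Algorithm 1 with $\eta=\sqrt{\Lambda/((d+R^2)T)}\wedge\frac1{2R}$. Against any opponent, with probability at least $1-\delta$,*
$$\mathrm{Reg}^{\rm adv}(T)\le3\sqrt{(d+R^2)\,T\Lambda}+\zeta T.$$

Section 6 bounds $d$ for observed and for hidden actions.

## 4 Posterior Sampling for the Self-Play Setting

We use the main-player and exploiter scheme, as Qiu et al. do. For a Markov policy $\pi$, let $f[\pi]$ be the single-agent model with actions $b$, kernel $\sum_a\pi(a|s)P_f(z|s,a,b)$ and rewards $R/H-r(z)$.

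The max-player runs Algorithm 1 and announces $\pi^t$. Her exploiter runs Algorithm 1 with $f[\pi^t]$ in place of $f$ in episode $t$. A second run with the roles exchanged produces $\nu^t$. No player needs to see the other's actions.

**Theorem 2.** *Suppose both players' problems are $(d,\zeta)$-decoupled, as is every problem obtained by fixing a Markov policy of one player. With the parameters of Theorem 1, with probability at least $1-4\delta$,*
$$\mathrm{Reg}^{\rm sp}(T)\le12\sqrt{(d+R^2)\,T\Lambda}+4\zeta T.$$

## 5 Minimax Regret for the Tabular Setting

Now there is no model class, rewards lie in $[0,1]$, and $\mathcal B$ is unknown. The learner replaces each reward $r$ by $\mathrm{Bernoulli}(r)/H$. Internally, therefore, $R=1$ and $\mathcal Z_h=\{0,1/H\}\times\mathcal S_{h+1}$, with $\mathcal S_{H+1}=\{\bot\}$.

**Exploration Policy.** For $M\in\mathcal M_+$, let $\pi_M$ maximize $V_M^\pi+\eta\sum_{s,a}\log\mu_M^\pi(s,a)$. Write $\mu=\mu_M^{\pi_M}$.

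**Hypotheses and Likelihood.** A hypothesis for layer $h$ is a pair $(v,\sigma)$. Here $\sigma:\mathcal S_h\to\mathcal A$, and $v$ assigns to each $s\in\mathcal S_j$, for $j\in\{h,h+1\}$, a multiple of $1/T$ in $[0,(H-j+1)/H]$. Let $\Theta_h$ be the set of these pairs. Define
$$y_v(s,z)=r(z)+v(z^+)-v(s),\qquad e_v(s)=\Big[\min_a\Big\{-\mathbb E_M[y_v|s,a]-\frac{\eta}{\mu(s,a)}\Big\}\Big]_+,$$
and $\chi_v(s)=1\wedge Te_v(s)$. Then put
$$x_{v,\sigma}(s,a,z)=\chi_v(s)\,\mathbf 1\{a=\sigma(s)\}\,\frac{\eta\,y_v(s,z)}{3\mu(s,a)},\qquad \Phi_h(v)=\frac\eta3\sum_{s\in\mathcal S_h}\chi_v(s)e_v(s),$$
$$W_h(v,\sigma;\cdot)=\exp\{x_{v,\sigma}+x_{v,\sigma}^2+\Phi_h(v)\},\qquad \overline W_h=\mathbb E_{(v,\sigma)\sim q_h}W_h(v,\sigma;\cdot).$$

> **Algorithm 2.** Let $q_h^1$ be uniform on $\Theta_h$. In episode $t$, find an $(\eta/3)$-safe forecast $M^t$, play $\pi_{M^t}$, and set $q_h^{t+1}\propto q_h^tW_h^t$ for every $h$.

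### 5.1 Regret Analysis for the Tabular Setting

Let $\nu_h^t$ be the conditional law of $b_h^t$ given everything up to $s_h^t$. Call a family of nonempty sets $\mathcal N(s)$ of mixed actions *admissible* if $\nu_h^t\in\mathcal N(s_h^t)$ for all $t,h$. It may be chosen in hindsight. Define $V^{\mathcal N}(\bot)=0$ and
$$V^{\mathcal N}(s)=\max_{\pi(\cdot|s)}\ \inf_{\nu\in\mathcal N(s)}\mathbb E_{a\sim\pi,\,b\sim\nu}\big[r(z)+V^{\mathcal N}(z^+)\big].$$
Allowing all mixed actions gives $V^*$. For Markov opponents, $\mathcal N(s)=\{\nu^t(\cdot|s)\}_{t\le T}$ gives the empirical Nash value of Liu et al. (2026a,b). Both theorems below use the original reward scale.

**Theorem 3.** *Let $\iota=\log(9HAT/\delta)$ and $\eta=4\sqrt{\iota/(AT)}\wedge\frac32$. Against any opponent, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\sum_{t=1}^T\big(V^{\mathcal N}(s_1)-V^{\pi^t,\nu^t}\big)\le14\,HS\sqrt{AT\iota}\qquad\text{for every admissible }\mathcal N.$$

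**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $S\ge96$, $A\ge2$, $4\log_2S\le H\le S/4$ and $T\ge SA$. For every learner who does not see the opponent's actions, there are a game with $B=4$ and an oblivious Markov opponent such that*
$$\mathbb E\,\mathrm{Reg}^{\rm adv}(T)\ge\frac{cH}{\log^{3/2}S}\,\min\big\{S\sqrt{AT},\ (SA)^{1/3}T^{2/3}\big\}.$$

In this range of $S$ and $H$, the minimax regret is therefore $\widetilde\Theta(HS\sqrt{AT})$ once $T\ge S^4A$. In particular, the $\sqrt S$ dependence familiar from single-agent RL is unattainable. For smaller $T$, the $T^{2/3}$ growth in the bound of Tian et al. (2021) is unavoidable. As in Liu et al. (2026b), layers may have different sizes.

## 6 Theoretical Analysis

**Observed Actions.** Consider a game of horizon $R$ in the setting of Qiu et al. Their adversarial GEC condition says that, for all sequences $f^t$ and $\nu^t$, with $\pi^t=\pi_{f^t}$,
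$$\sum_{t=1}^T\big(V_{f^t}^{\pi^t,\nu^t}-V^{\pi^t,\nu^t}\big)\le\Big[d_{\rm GEC}\sum_{h=1}^R\sum_{t=1}^T\sum_{i<t}\mathcal E_h(f^t;\pi^i,\nu^i)\Big]^{1/2}+\beta_T.\tag{5}$$
Here $\beta_T=2R\sqrt{d_{\rm GEC}RT}+\epsilon RT$ is their burn-in term. In a fully observable game, $\mathcal E_h(f;\pi,\nu)$ is the expected $D^2$ between the step-$h$ kernels of $f$ and $f^*$, under $(\pi,\nu,f^*)$. In a POMG, it is the $D^2$ between the laws of the first $h$ steps under $f$ and $f^*$.

**Proposition 1.** *Under (5), the one-step form is $\big(4R(d_{\rm GEC}+R),\ \beta_T/T\big)$-decoupled. Moreover $\bar\omega\le2\omega$, where $\omega=\omega(4RT,p^0)$ is the prior term of Qiu et al.*

All their examples have $d_{\rm GEC}\ge R$. In that case Theorem 1 gives regret $O(\sqrt{d_{\rm GEC}RT(\omega+\log(2/\delta))})+\beta_T$. This is their adversarial guarantee, now with high probability. The term $\beta_T$ also occurs in their proof.

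**Hidden Actions.** Define the coverabilities of the true game, with maxima over Markov policies:
$$C_1=\max_\nu\sum_{s\in\mathcal S}\max_\pi\Pr{}^{\pi,\nu}(s\text{ is visited}),\qquad C_2=\max_\pi\sum_{s\in\mathcal S}\max_\nu\Pr{}^{\pi,\nu}(s\text{ is visited}).$$

**Proposition 2.** *Under any feedback, the problem is $(9R^2AC_1,0)$-decoupled. Theorems 1 and 2 therefore give*
$$\mathrm{Reg}^{\rm adv}(T)\le10R\sqrt{AC_1T\Lambda},\qquad \mathrm{Reg}^{\rm sp}(T)\le40R\sqrt{(AC_1+BC_2)T\Lambda}.$$
*If the attainable state laws at each step span at most $k$ dimensions, then $C_1,C_2\le Hk$.*

**Examples.** Take $R=H$ and $\Lambda=O(H\log(2|\mathcal F|/\delta))$. The following two cases give the first two rows of the table, and the same bounds for self-play with $A+B$ in place of $A$.

- **Linear and low-rank MGs.** The next-state law is $\phi_h(s,a,b)^\top\theta_h(\cdot)$ with $\phi_h\in\mathbb R^k$. All state laws lie in the span of the coordinates of $\theta_h$. The features need not be known.
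- **Decodable POMGs.** The observation determines the latent state through an unknown map. The game is then an MG on observations, after a dummy first step. Its state laws are mixtures of $k$ emission laws.

The other classes of Qiu et al. admit no such extension. (Their witness-rank class contains the linear mixture class.)

**Proposition 3.** *Let $k\ge2$, and hide the opponent's actions. Each of the following holds for some class of $2^k$ games with $A=2$ and horizon $k+2$.*

*(a) The games are linear mixture MGs of dimension $k+1$ with $B=2$. Every learner has worst-case expected regret at least $T/16$ for $T\le e^{k/8}/2$.*

*(b) The games are $\frac1{2k+2}$-weakly revealing POMGs with $O(k)$ states and observations and $B=k$. Every learner has worst-case expected regret at least $T/(4k)$ for $T\le2^{k-1}$.*

Part (a) is in the spirit of the ReLU bandit lower bound of Dong et al. (2021). Liu et al. (2022) proved a result related to (b) in which the opponent also has private observations. Here the observations are common to both players.

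**Proof Sketch of Theorems 1–3.** Safety keeps the product of all the factors $\overline W_h^t$ small. The true model gains likelihood whenever no opponent policy could explain the forecast. The factor $\overline W_0$ grows whenever returns are over-predicted. Hence the sum of these two errors is controlled, and decoupling or the log-barrier converts this into regret. In Algorithm 2 the size of a bet does not depend on $\sigma$ except through the chosen action. A randomized maximin policy can thus be treated as an average of deterministic ones.

**Proof Sketch of Theorem 4.** The opponent makes the learner solve about $S$ bandit problems in turn, each with about $SA$ arms. The same arms are reused at slowly decreasing payoff levels, so earlier data reveal nothing about the next good arm.

---

# Appendix

## A Computation of the Decoupling Coefficient

### A.1 Proof of Proposition 1

Let $\mathbb P_f^{\pi,\nu}$ be the law of the trajectory, which here includes the opponent's actions. The loss $\mathcal E_h$ is affine in a mixture $\nu$ of deterministic policies. We claim that, for any two such mixtures $\nu$ and $\nu'$,
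$$\mathcal E_h(f;\pi,\nu)\le2D^2\big(\mathbb P_f^{\pi,\nu'},\mathbb P_{f^*}^{\pi,\nu}\big).\tag{6}$$
Let $\rho=1-D^2(\mathbb P_f^{\pi,\nu'},\mathbb P_{f^*}^{\pi,\nu})$. Passing to a marginal can only increase this quantity. Thus $\rho\le\sum_x\sqrt{m(x)m'(x)}\,\kappa(x)$, with the following choices.

- In a fully observable game, $x=(s_h,a_h,b_h)$. Its laws under $\mathbb P_{f^*}^{\pi,\nu}$ and $\mathbb P_f^{\pi,\nu'}$ are $m$ and $m'$, and $\kappa(x)=1-D^2(P_f(\cdot|x),P_{f^*}(\cdot|x))$.
- In a POMG, $x$ is the history of $h$ steps. Its probability factors into model and policy terms as $\mathbf P_f(x)\pi(x)\nu(x)$. Take $m=\nu$, $m'=\nu'$ and $\kappa=\pi\sqrt{\mathbf P_f\mathbf P_{f^*}}$.

In both cases $\sum m\kappa=1-\mathcal E_h$ and $\sum m'\kappa\le1$. Cauchy–Schwarz gives $\mathcal E_h\le1-\rho^2\le2(1-\rho)$, which is (6).

Fix $p$ and $M$, and put $\nu=\nu_{f^*}$ and $Y=\mathbb E_pL(f)+L(f^*)$. Note that $L\le1$ in the one-step form. By (6) with $\nu'=\nu_f$, convexity and the triangle inequality,
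$$\mathbb E_{g\sim p}\,\mathcal E_h(f;\pi_g,\nu)\le4\big(L(f)+L(f^*)\big).$$
Draw all $f^t\sim p$ and $\nu^t\sim\nu$ independently, and take expectations in (5). Jensen's inequality and $V_f^*\le V_f^{\pi_f,\nu}$ give
$$\mathbb E_p\big[V_f^*-V^{\pi_f,\nu}\big]\le\sqrt{2Rd_{\rm GEC}Y}+\beta_T/T.$$
Also $\mathbb E_p[V^{\pi_f,\nu}-V_M^{\pi_f}]\le R\sqrt{2L(f^*)}$. Adding the two bounds proves the first claim.

The prior term of Qiu et al. is $\inf_\varepsilon\{4RT\varepsilon-\log p^0(\mathcal F^{\rm KL}(\varepsilon))\}$. Every model in their ball $\mathcal F^{\rm KL}(\varepsilon)$ has trajectory KL divergence at most $R\varepsilon^2$ from $f^*$, under all policies. It therefore lies in our ball of radius $\sqrt R\,\varepsilon$, and so $\omega_0,\omega_1\le\omega$. ∎

### A.2 Proof of Proposition 2

Fix $p$ and $M$. Put $c(s)=\max_\pi\mu^\pi_{K_{f^*}}(s)$, so that $\sum_sc(s)\le C_1$.

Let $\tilde\mu_f$ be the occupancy measure of $\pi_f$ under the substochastic kernel $M\wedge K_f\wedge K_{f^*}$. Then $\tilde\mu_f(s,a)\le\mu_M^{\pi_f}(s,a)\wedge c(s)$. At $(s,a)$ this kernel loses mass at most
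$$\tau_f(s,a)=\mathrm{TV}\big(M(\cdot|s,a),K_f(\cdot|s,a)\big)+\mathrm{TV}\big(M(\cdot|s,a),K_{f^*}(\cdot|s,a)\big),$$
and $\sum_{s,a}\mu\,\tau_f^2\le4(L(f)+L(f^*))$.

The trajectory measure of the substochastic kernel lies below the trajectory laws of both $K_f$ and $M$. Its missing mass is at most $\sum\tilde\mu_f\tau_f$. By Cauchy–Schwarz,
$$V_f^*-V_M^{\pi_f}\le V_{K_f}^{\pi_f}-V_M^{\pi_f}\le R\sum_{s,a}\tilde\mu_f\tau_f\le2R\sqrt{X_f\,(L(f)+L(f^*))},\qquad X_f=\sum_{s,a}\frac{c(s)\mu_M^{\pi_f}(s,a)}{\mu(s,a)}.$$
Pairs with $\mu(s,a)=0$ are omitted, which is valid for $p$-almost every $f$. By (1), $\mathbb E_pX_f\le AC_1$.

If $L(f)>1$, bound the left side by $R$ instead. In both cases it is at most $R(2\sqrt{X_f}+1)\sqrt{(L(f)\wedge1)+L(f^*)}$. Cauchy–Schwarz over $f$ now gives Definition 1 with $\sqrt d=R(2\sqrt{AC_1}+1)\le3R\sqrt{AC_1}$.

The same argument applies to each problem in Theorem 2, with $AC_1$ or $BC_2$.

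For the last claim, choose among the state laws at step $h$ a basis of their span with maximal absolute determinant (Awerbuch and Kleinberg, 2004). By Cramer's rule, every state law is a combination of these with coefficients in $[-1,1]$. It is thus bounded pointwise by their sum, which has mass at most $k$. ∎

## B Technical Lemmas for Main Theorems

Let $\mathbb E_h^t$ denote expectation given everything up to $s_h^t$. Write $\widehat V^t=V_{M^t}^{\pi^t}$ and $V^t=V^{\pi^t,\nu^t}$.

**Lemma 1.** *Suppose $\pi_M$ and $\overline W_1,\dots,\overline W_H$ depend continuously on $M\in\mathcal M_+$. Suppose also that $\mathbb E_M^{\pi_M}\overline W_h\le1$ and $0<\overline W_h(s,a,z)\le c/\sqrt{M(z|s,a)}$, with $c$ independent of $M$. Then a $\lambda$-safe forecast exists.*

*Proof.* Fix $\xi\in(0,1)$. For a forecast $N$, put $M=(1-\xi)N+\xi\,\mathrm{Unif}$. Let $g(s,a,z)=\overline W_h(s,a,z)-\lambda r(z)$ for $s\in\mathcal S_h$. Define $U(\bot)=0$ and
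$$Q(s,a)=\max_z\{g(s,a,z)+U(z^+)\},\qquad U(s)=\sum_a\pi_M(a|s)Q(s,a).$$
Let $\Psi(N)$ be the set of forecasts supported, at each $(s,a)$, on the maximizing outcomes. This set is nonempty and convex, and $\Psi$ has a closed graph by continuity. Kakutani's theorem gives $N\in\Psi(N)$.

However outcomes are generated, $g(s_h,a_h,z_h)+U(s_{h+1})\le Q(s_h,a_h)$. Hence $\mathbb E\sum_hg\le U(s_1)$.

Under $M$, this one-step inequality is an equality with probability at least $1-\xi$. Its slack is always at most $2H\|g\|_\infty$. Therefore
$$U(s_1)\le\mathbb E_M^{\pi_M}\sum_hg+2H^2\xi\|g\|_\infty\le H-\lambda V_M^{\pi_M}+2H^2\xi\|g\|_\infty.$$
The left side of (4) equals $1+\lambda V_M^{\pi_M}+\mathbb E\sum_hg$. Since $\|g\|_\infty=O(\xi^{-1/2})$, (4) holds for small $\xi$. ∎

**Lemma 2.** *If every $M^t$ is $\lambda$-safe, then with probability at least $1-2\delta/3$,*
$$\lambda\sum_t(\widehat V^t-V^t)+\sum_t\sum_{h=1}^H\log\overline W_h^t\le\tfrac98\lambda^2R^2T+(H+2)\log(3e/\delta).$$

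*Proof.* By (4) and the AM–GM inequality, $\prod_{h=0}^H(\overline W_h^t)^{1/(H+1)}$ has conditional mean at most $1+1/T$. Its product over $t$ has mean at most $e$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_t\sum_{h=0}^H\log\overline W_h^t\le(H+1)\log(3e/\delta).$$
Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we have $\log\overline W_0^t\ge\lambda(\widehat V^t-G^t)-\lambda^2R^2$. Hoeffding's lemma gives $\lambda\sum_t(G^t-V^t)\le\lambda^2R^2T/8+\log(3/\delta)$ with probability at least $1-\delta/3$. Combine the three bounds. ∎

**Lemma 3.** *The quantities (1)–(3) satisfy the assumptions of Lemma 1. Moreover, every $f\in\mathcal F_h(\varepsilon)$ satisfies*
$$|\ell_h^t(f)-\ell_h^t(f^*)|\le\varepsilon,\qquad \mathbb E_h^t\big[1/W_h^t(f)\big]\le\exp\{3\varepsilon-\ell_h^t(f^*)/2\}.$$

*Proof.* Under $M\in\mathcal M_+$, every policy reaches every state with positive probability. So $\pi_M$ is continuous and its support does not depend on $M$.

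The minimization (2) separates over states. On the supported actions, $K_f(\cdot|s,\cdot)$ maximizes the strictly concave function $K\mapsto\sum_{a,z}\pi_M(a|s)\sqrt{M(z|s,a)K(z|s,a)}$ over a compact convex set. It is therefore unique, and continuous in $(f,M)$ by Berge's maximum theorem. We have $\frac12\le W_h\le2/\sqrt M$, so $\overline W_h$ is continuous by dominated convergence. Also $\mathbb E_M^{\pi_M}\sqrt{K_f/M}=1-\ell_h(f)$ at step $h$, which gives $\mathbb E_M^{\pi_M}W_h=1$.

For any distributions, $|D^2(M,P)-D^2(M,P')|\le\sqrt2D(P,P')$ by Cauchy–Schwarz. With convexity of $D^2$, this proves the first inequality.

For the second, fix $s$ and $b$. Consider the following laws of $(a,z)$:
$$m=\pi_M\otimes M,\qquad \kappa=\pi_M\otimes K_f,\qquad \kappa_b=\pi_M\otimes P_f(\cdot|s,\cdot,b).$$
The function $u\mapsto\sum\sqrt{m((1-u)\kappa+u\kappa_b)}$ on $[0,1]$ is maximal at $u=0$. Its right derivative would be $+\infty$ if $\kappa=0<\kappa_b$ at some point. Hence $\kappa_b\ll\kappa$, and the sign of the derivative gives
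$$\sum\kappa_b\sqrt{m/\kappa}\le\sum\sqrt{m\kappa}\le1.$$
Let $\psi=2/(1+\sqrt{\kappa/m})\in(0,2]$. Since $\psi\le\frac12(1+\sqrt{m/\kappa})$, its mean under $\kappa_b$ is at most $1$. Replacing $P_f$ by $P_{f^*}$ raises this mean by at most $2\varepsilon$.

The two actions are conditionally independent, so averaging over $b$ gives $\mathbb E_h^t\psi\le1+2\varepsilon$. Finally, $1/W_h=\psi\,(1-\ell_h(f)/2)$ and $\ell_h(f)\ge\ell_h(f^*)-\varepsilon$. ∎

## C Proofs for Algorithm 1

### C.1 Proof of Theorem 1

If $\eta=1/(2R)$, the claimed bound exceeds $RT$ and is trivial. Assume otherwise. Choose $\varepsilon_0,\dots,\varepsilon_H$ attaining the infima in Definition 2 to within $1$. Put
$$\mathsf L^*=\sum_tL^t(f^*),\qquad \mathsf L=\sum_t\mathbb E_{p^t}[L^t(f)\wedge1].$$

**Step 1: Forecast against realized value.** Let $\tilde p_h$ be $p^0$ conditioned on $\mathcal F_h(\varepsilon_h)$, and let $Y_h^t=\mathbb E_{\tilde p_h}\log W_h^t(f)$. Telescoping and Jensen's inequality give
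$$\sum_t\log\overline W_h^t=\log\mathbb E_{p^0}\prod_tW_h^t(f)\ge\log p^0(\mathcal F_h(\varepsilon_h))+\sum_tY_h^t.$$
By Jensen's inequality and Lemma 3, $\mathbb E_h^te^{-Y_h^t}\le\exp\{3\varepsilon_h-\ell_h^t(f^*)/2\}$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\delta/3$,
$$\sum_{t,h}Y_h^t\ge\tfrac12\mathsf L^*-3T\sum_{h=1}^H\varepsilon_h-\log(3/\delta).$$
Together with Lemma 2, this shows that with probability at least $1-\delta$,
$$\eta\sum_t(\widehat V^t-V^t)\le-\tfrac12\mathsf L^*+\sum_{h=1}^H(\omega_h+1)+\tfrac98\eta^2R^2T+(H+3)\log(3e/\delta).\tag{7}$$

**Step 2: Optimism.** Let $u^t(f)=\eta V_f^*-\frac14(L^t(f)\wedge1)$. Cauchy–Schwarz, Hoeffding's lemma and $e^{-x/2}\le1-x/3$ on $[0,1]$ give
$$\log\mathbb E_{p^t}e^{u^t}\le\tfrac12\log\mathbb E_{p^t}e^{2\eta V_f^*}+\tfrac12\log\mathbb E_{p^t}e^{-(L^t\wedge1)/2}\le\eta\,\mathbb E_{p^t}V_f^*+\tfrac14\eta^2R^2-\tfrac16\mathbb E_{p^t}[L^t\wedge1].$$
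The left sides sum to $\log\mathbb E_{p^0}\exp\sum_tu^t$.

Every $f\in\mathcal F_0(\varepsilon_0)$ has $V_f^*\ge V^*-RH\varepsilon_0$, by coupling the two games. It also has $L^t(f)\le L^t(f^*)+H\varepsilon_0$, by Lemma 3. Restrict the prior expectation to this set and use $\eta R\le1/2$. We obtain
$$\eta\sum_t\big(V^*-\mathbb E_{p^t}V_f^*\big)\le\omega_0+1+\tfrac14\mathsf L^*-\tfrac16\mathsf L+\tfrac14\eta^2R^2T.\tag{8}$$

**Step 3: Decoupling.** Recall that $\widehat V^t=\mathbb E_{p^t}V_{M^t}^{\pi_f}$. Definition 1 and $\eta\sqrt{dx}\le x/6+\frac32\eta^2d$ give
$$\eta\sum_t\big(\mathbb E_{p^t}V_f^*-\widehat V^t\big)\le\tfrac16(\mathsf L+\mathsf L^*)+\tfrac32\eta^2dT+\eta\zeta T.\tag{9}$$

**Combining Results.** Add (7)–(9). The terms in $\mathsf L$ cancel, and $\mathsf L^*\ge0$ has a negative coefficient. Since $3e^2\le25$,
$$\mathrm{Reg}^{\rm adv}(T)\le\Lambda/\eta+\tfrac32\eta(d+R^2)T+\zeta T.$$
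Substituting $\eta$ finishes the proof. ∎

### C.2 Proof of Theorem 2

The preceding proof remains valid if the game attached to $f$ changes with $t$, provided it is known when episode $t$ starts. One reads $V_f^*$, $\pi_f$ and $V^*$ as depending on $t$. The proof needs only that, in each episode, Definition 1 holds and the models in $\mathcal F_h(\varepsilon)$ are $\varepsilon$-close to the truth at layer $h$. For the models $f[\pi^t]$, the first condition is assumed and the second follows from convexity of $D^2$.

Let $\underline\nu^t$ be the exploiter's policy. Then
$$\sum_t\big(V^*-V^{\pi^t,*}\big)=\sum_t\big(V^*-V^{\pi^t,\underline\nu^t}\big)+\sum_t\big(V^{\pi^t,\underline\nu^t}-V^{\pi^t,*}\big).$$
The two sums on the right are the regrets of the main player and of the exploiter. Each obeys Theorem 1. The second run bounds $\sum_t(V^{*,\nu^t}-V^*)$ in the same way. Add the four bounds. ∎

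## D Proof of Theorem 3

We work in the scale $R=1$. If $\eta=3/2$, the claimed bound exceeds $T$, so assume otherwise.

**Step 1: Safe forecasts exist.** The log-barrier objective is strictly concave in the occupancy measure, so $\pi_M$ is unique. It maximizes the jointly continuous function $e^{V_M^\pi/\eta}\prod_{s,a}\mu_M^\pi(s,a)$ over a compact set of policies. Hence $\pi_M$, $\mu$ and $W_h$ are continuous in $M$.

We have $|y_v|\le1$. If $\chi_v(s)>0$, then $\eta/\mu(s,a)<1$ for every $a$. So $x=x_{v,\sigma}$ satisfies $|x|\le1/3$, and $W_h$ is bounded uniformly in $M$. By the definition of $e_v$,
$$\mathbb E_M^{\pi_M}[x+3x^2]\le\frac\eta3\sum_{s\in\mathcal S_h}\chi_v(s)\Big(\mathbb E_M[y_v|s,\sigma(s)]+\frac\eta{\mu(s,\sigma(s))}\Big)\le-\Phi_h(v).$$
Since $e^{x+x^2}\le1+x+3x^2$ for $|x|\le1/3$, we get $\mathbb E_M^{\pi_M}W_h\le e^{\Phi_h}(1-\Phi_h)\le1$. Lemma 1 applies.

**Step 2: Concentration.** Put $m_h^t(v,\sigma)=\mathbb E_h^t\,x_{v,\sigma}^t(s_h^t,a_h^t,z_h^t)$. From $e^{-x-x^2}\le1-x$ we get $\mathbb E_h^te^{-x-x^2}\le e^{-m_h^t}$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,
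$$\sum_t\big(x^t+(x^t)^2\big)\ge\sum_tm_h^t-\log(3H|\Theta_h|/\delta)$$
for all $h$ and all $(v,\sigma)\in\Theta_h$. Telescoping the update of $q_h$ then gives, for all these hypotheses,
$$\sum_t\log\overline W_h^t\ge\sum_t\big(m_h^t(v,\sigma)+\Phi_h^t(v)\big)-\log(3H|\Theta_h|^2/\delta).\tag{10}$$
Work from now on within this event and that of Lemma 2. The rest of the proof is deterministic, so $\mathcal N$ may depend on the run.

**Step 3: The comparator.** Define $v$ by the recursion for $V^{\mathcal N}$, rounding down to a multiple of $1/T$ at each step. Let $\pi^\circ$ attain the maxima in this recursion. Then $v(s_1)\ge V^{\mathcal N}(s_1)-H/T$, and
$$\mathbb E_{a\sim\pi^\circ,\,b\sim\nu}[y_v|s]\ge0\qquad\text{for all }s\text{ and all }\nu\in\mathcal N(s).$$
Draw $\sigma(s)\sim\pi^\circ(\cdot|s)$ for each $s$. Since $\pi^t(a|s)/\mu^t(s,a)=1/\mu^t(s)$, at $s=s_h^t$ we have
$$\mathbb E_\sigma\,m_h^t(v,\sigma)=\frac{\eta\,\chi_v^t(s)}{3\mu^t(s)}\,\mathbb E_{a\sim\pi^\circ,\,b\sim\nu_h^t}[y_v|s]\ge0.$$
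Average (10) over $\sigma$, sum over $h$, and apply Lemma 2 with $\lambda=\eta/3$. We have $\sum_h\log|\Theta_h|\le S\log(A(T+1)^2)$ and $H\le S$, so all logarithmic terms total at most $8S\iota$. Using $\chi_ve_v\ge e_v-1/T$, we obtain
$$\sum_t(\widehat V^t-V^t)+\sum_t\sum_se_v^t(s)\le S+\tfrac38\eta T+24S\iota/\eta.\tag{11}$$

**Step 4: Exploration.** Fix an episode, and let the deterministic policy $\sigma'$ attain the minimum in $e_v(s)$ at every state. Telescoping $v$ along a trajectory gives
$$v(s_1)-V_M^{\sigma'}=-\sum_{s,a}\mu_M^{\sigma'}(s,a)\,\mathbb E_M[y_v|s,a]\le\sum_se_v(s)+\eta\sum_{s,a}\frac{\mu_M^{\sigma'}(s,a)}{\mu(s,a)}.$$
First-order optimality of $\mu$ gives
$$V_M^{\sigma'}+\eta\sum_{s,a}\frac{\mu_M^{\sigma'}(s,a)}{\mu(s,a)}\le V_M^{\pi_M}+\eta SA.$$
Thus $v(s_1)-\widehat V^t\le\sum_se_v^t(s)+\eta SA$.

**Combining Results.** Sum over $t$ and add (11):
$$\sum_t\big(V^{\mathcal N}(s_1)-V^t\big)\le H+S+\tfrac{11}8\eta SAT+24S\iota/\eta\le14S\sqrt{AT\iota}.$$
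Multiply by $H$ to return to the original scale. ∎

The proof also covers adversarial initial states that are shown before $\pi^t$ is chosen. In episode $t$, keep only $s_1^t$ in the first layer when defining $\mu$ and the bets.

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 4

Let $k\ge3$ be the largest integer with $(k+3)2^k\le S/2$, and put $m=2^k$. Then $m\gtrsim S/\log S$ and $H'=H-2k-2\ge H/2$. Set
$$J=\Big\lfloor\frac m{2(k+1)}\Big\rfloor\wedge\Big\lfloor\Big(\frac T{mA}\Big)^{1/3}\Big\rfloor,\qquad\gamma=\sqrt{\frac{JmA}{700\,T}},\qquad w_i=\frac34-i\gamma.$$
We have $1\le J\le T$ and $J\gamma\le1/2$, so $w_0,\dots,w_J\in[1/4,3/4]$.

**Hidden paths.** Take a butterfly network with levels $0,\dots,k$, each a copy of $\{0,1\}^k$. The two edges leaving a vertex of level $j$ set bit $j+1$ to $0$ or to $1$. Each start vertex is joined to each end vertex by exactly one path.

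We choose vertex-disjoint paths $\Gamma_1,\dots,\Gamma_J$ in turn. A uniformly random path is uniform at each level. It therefore meets $\Gamma_1\cup\dots\cup\Gamma_{i-1}$ with probability at most $(i-1)(k+1)/m\le1/2$. Hence some start vertex has at least $m/2$ paths avoiding this union. Let $u_i$ be the first such vertex. Draw $\Gamma_i$ uniformly from those paths, and draw $a_i$ uniformly from $\mathcal A$.

**The game.** There are two absorbing chains, *win* and *lose*. The only rewards are $1$ per step on the winning chain during the last $H'$ steps. Play has four stages.

1. For $k$ steps the opponent steers through a binary tree. Its leaves carry labels in $\{1,\dots,J\}$, and every label occurs.
2. From a leaf labelled $i$, the game moves to $u_i$ with probability $\rho_i=(1-w_0)/(1-w_{i-1})\in[1/3,1]$. Otherwise it moves to *win*.
3. For $k$ steps the parity of the learner's action selects an edge of the network. The opponent's action names a subset of the two outgoing edges. A selected edge that is named and belongs to no $\Gamma_j$ leads to *lose*. Otherwise the selected edge is traversed.
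4. At an end vertex, the learner's action $a$ leads to *win* or *lose*. At the end of $\Gamma_i$, the opponent chooses among the winning probabilities $w_0$, $w_{i-1}$ and $w_i+\gamma\mathbf 1\{a=a_i\}$. At other end vertices she chooses between $w_0$ and $w_J$.

Four opponent actions suffice, with spare ones acting as duplicates. There are at most $(k+3)m+2H\le S$ states, and we pad with unreachable ones.

By following $\Gamma_i$ from $u_i$ and then playing $a_i$, the learner wins with probability at least $1-\rho_i(1-w_{i-1})=w_0$. Hence $V^*\ge H'w_0$.

**The opponent.** Split the episodes into $J$ phases, each of length at most $2T/J$. In phase $i$ the opponent steers to a fixed leaf labelled $i$. She names every edge that enters a vertex of $\Gamma_1\cup\dots\cup\Gamma_{i-1}$. By disjointness, an edge entering this union from outside belongs to no $\Gamma_j$. So the learner never enters it.

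At the end of $\Gamma_i$ the opponent uses her third option. At every other reachable end vertex she mixes her first two options to give winning probability exactly $w_i$. This is possible because $w_J\le w_i$ and $w_{j-1}\le w_i$ for $j>i$.

**Regret in one phase.** The environment seen in phase $i$ depends only on $(\Gamma_j,a_j)_{j\le i}$. Condition on the pairs with $j<i$ and on the data from earlier phases. The special pair, formed by the end of $\Gamma_i$ and $a_i$, is then uniform among $K\ge mA/2\ge8$ candidates. It wins with probability $w_i+\gamma$, and every other candidate wins with probability $w_i$.

We use the bandit argument of Auer et al. (2002). Let $n$ be the length of the phase, and let $N_\theta$ count the plays of candidate $\theta$ in it. Let $\mathbb E_\theta$ refer to the environment in which $\theta$ is special, and $\mathbb E_0$ to the one with no special pair. The divergence between these environments is $\mathbb E_0N_\theta\cdot\mathrm{KL}(\mathrm{Ber}(w_i)\,\|\,\mathrm{Ber}(w_{i-1}))\le\frac{16}3\gamma^2\,\mathbb E_0N_\theta$. Since $\sum_\theta N_\theta\le n$, the inequalities of Pinsker and Jensen give
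$$\frac1K\sum_\theta\mathbb E_\theta N_\theta\le\frac nK+n\sqrt{\frac{8n\gamma^2}{3K}}\le\frac n8+\frac n8.$$
An episode of this phase is won with probability at most $w_0-\rho_i\gamma+\gamma\Pr(\text{the special pair is played})$. The expected regret of the phase is therefore at least $H'\gamma n(\frac13-\frac14)$.

Summing over phases gives regret at least $H\gamma T/24$, on average over the random game and hence for some fixed game. Finally,
$$\gamma T\gtrsim\min\big\{m\sqrt{AT/k},\ (mA)^{1/3}T^{2/3}\big\}.$$
The theorem follows from $m\gtrsim S/\log S$ and $k\le\log_2S$. ∎

### E.2 Proof of Proposition 3

In both parts the model is $\theta\in\{\pm1\}^k$, drawn uniformly. The learner's first $k$ actions form a string $x\in\{\pm1\}^k$. Step $k+1$ decides whether she wins. Step $k+2$ shows the result and pays $1$ for a win.

**(a)** The state records $x$. At step $k+1$ the opponent chooses between the winning probabilities $3/4$ and $\frac12+\frac{\langle\theta,x\rangle}{4k}$. The kernel is linear in $(1,\theta/\sqrt k)$ with known features. We have $V^*=3/4$, and no play wins with higher probability.

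Whenever $\langle\theta,x\rangle\le k/2$, let the opponent mix so that the winning probability is exactly $5/8$. Couple the run with a reference run in which this probability is always $5/8$. The reference run is independent of $\theta$. The two runs agree until some string has $\langle\theta,x\rangle>k/2$. By Hoeffding's inequality, this happens within $T$ episodes with probability at most $Te^{-k/8}\le1/2$. So each episode has expected regret at least $\frac12\cdot\frac18$.

**(b)** The latent state is $(i,y)$. The index $i$ is uniform on $\{1,\dots,k\}$ and fixed during the episode. The register $y$ starts at $0$ and is set to $x_i$ at step $i$.

At each of the first $k+1$ steps, both players see the latent state with probability $\alpha=1/(2k+2)$, and a blank otherwise. The emission matrices contain $\alpha I$ as a block, so their least singular values are at least $\alpha$. At step $k+1$ the opponent picks $j\le k$. The learner wins exactly when $i=j$ and $y=\theta_j$.

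Playing $x=\theta$ guarantees $v=(1-\alpha)^{k+1}/k\ge1/(2k)$, so $V^*\ge v$.

Let the opponent pick $j\ne i$ if $i$ has been shown. Otherwise she picks $j$ with $x_j\ne\theta_j$ when such a $j$ exists. Let $x^t$ be the string that the learner would play in episode $t$ on seeing only blanks. She wins that episode with probability $v\Pr(x^t=\theta)$.

Until some $x^t$ equals $\theta$, she always loses and her observations do not depend on $\theta$. The coupling from (a) gives $\Pr(x^t=\theta)\le T2^{-k}\le1/2$. The expected regret is thus at least $vT/2\ge T/(4k)$. ∎
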